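# Stationarity and Semi-Recursive Identification of a Nonlinear Heteroscedastic Autoregression for All Lags: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study nonlinear heteroscedastic autoregressions with $m\ge2$ known lags of arbitrary length. At infinity, the volatility function is bounded by a given diagonal quadratic form, and the mean by $\kappa$ conditional standard deviations. The noise has a bounded continuous positive density and a finite fourth moment, and is symmetric and unimodal if $\kappa>0$. We prove that all models of this class are stationary for all lags if and only if the free energy $\lambda$ of an associated directed polymer is nonpositive. If $\lambda<0$, semi-recursive estimates of a Hölder mean, volatility and sensitivity function have mean square errors of the usual order, with constants independent of the lags. For Gaussian noise, the condition $\lambda<0$ is also necessary for such a bound on the mean throughout the class. With two or three lags the criterion is always strictly weaker than the second moment condition. With four or more lags and weak noise the two coincide.

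## 1. INTRODUCTION. PROBLEM SETTING

Consider the scalar autoregression

$$X_t=\Psi(U_t)+\Phi(U_t)\xi_t,\qquad U_t=(X_{t-i_1},\dots,X_{t-i_m}),\tag{1}$$

where $m\ge2$, the lags $1\le i_1<\dots<i_m$ are known, and $\xi_t$ is independent of the past. We write $\mathbf i=(i_1,\dots,i_m)$ and $L=i_m$. From $X_{1-L},\dots,X_n$ one wants to estimate the mean $\Psi$, the volatility function $\Phi^2$, and the sensitivity functions $T_j=\partial\Psi/\partial x_j$.

Kitaeva and Koshkin [1] proposed semi-recursive kernel estimates for these characteristics and studied their mean square errors (MSE). They point out that the last lag can be long although the lags are few. Their analysis, like that of [2, 3], fixes the lags and proceeds through strong mixing, so it does not say how the accuracy depends on the lags. We ask two questions. When is (1) stationary whatever the lags? When can it be identified with an accuracy that does not deteriorate as the lags grow?

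Fix $d_1,\dots,d_m>0$ and $\kappa\ge0$, and put

$$q(x)=\sum_jd_jx_j^2,\qquad D=\sum_jd_j,\qquad \sigma=(1+\kappa^2)D.$$

**Throughout the paper**, the $\xi_t$ are i.i.d. with mean zero, variance one, a finite fourth moment, and a bounded continuous positive density $f$. If $\kappa>0$, we also assume that $f$ is even and nonincreasing on $[0,\infty)$.

Let $\mathcal M$ be the class of Borel pairs $(\Psi,\Phi)$, bounded on compacts, such that $\inf\Phi>0$ and

$$\Phi^2(x)\le q(x)+o(\|x\|^2),\qquad |\Psi(x)|\le\kappa\Phi(x)+o(\|x\|),\qquad \|x\|\to\infty.\tag{2}$$

A pair in $\mathcal M$ is *extremal* if $\Phi^2/q\to1$ and $|\Psi|/\Phi\to\kappa$ at infinity. For $\kappa=0$, every pair with $\Phi^2/q\to1$ is extremal. A pair with $\Phi^2/q\to1$ and $\Psi=\sum a_jx_j+o(\|x\|)$, as in [1, 2], satisfies (2) with $\kappa^2=\sum a_j^2/d_j$.

For a fixed lag vector, stationarity is governed by a Lyapunov exponent; see Bougerol and Picard [4] for linear models and Cline and Pu [5] for nonlinear ones. This exponent belongs to a system of dimension $L$ and changes with the lags. The lag-free conditions known to us are only sufficient. They include moment contraction conditions such as that of Lu [6], and the condition of Douc, Roueff and Soulier [7] for linear ARCH:

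$$\mathsf E|\xi|^{2s}\sum_jd_j^s<1\quad\text{for some }s\in(0,1].\tag{3}$$

Mixing-free bounds for kernel estimates are also available [8]. They are expressed through the random number of visits near the point of estimation, and that number is what has to be controlled here.

We show that both questions are decided by one constant $\lambda$, the free energy of a directed polymer with $m-1$ transverse dimensions. Section 2 gives the stationarity criterion, including the boundary case. Section 3 gives MSE bounds that are uniform in the lags and shows that the condition for them is sharp. Section 4 shows that the answer changes between three and four lags.

Viewing a long delay as a spatial coordinate is an idea from physics [9]. The polymer tools that we borrow are credited where they are used.

## 2. STATIONARITY FOR ALL LAGS

Let $W=(\xi+\kappa)^2$, and attach independent copies $W_z$ to the points $z\in\{0,1,\dots\}^m$. Write $|z|=\sum_j|z_j|$. A path $0=z^0,z^1,\dots,z^N$ with steps $z^{k+1}-z^k=e_{j(k)}$ has weight $\prod_{k=0}^{N-1}W_{z^k}d_{j(k)}$. Let $Z(z)$ be the total weight of the paths from $0$ to $z$, and define

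$$\lambda=\sup_{z\ne0}\frac{\mathsf E\log Z(z)}{|z|},\qquad Z_N=\sum_{|z|=N}Z(z),\qquad \Sigma_N(s)=\sum_{|z|=N}\mathsf EZ(z)^s.\tag{4}$$

These quantities do not involve the lags. Multiplying all the $d_j$ by $c$ adds $\log c$ to $\lambda$. Jensen's inequality gives $\lambda\le\log\sigma$.

The link with (1) comes from iterating the recursion $V_t=W_t\sum_jd_jV_{t-i_j}$. A path that has used the $j$th lag $z_j$ times, for each $j$, arrives at time $t-z\cdot\mathbf i$. Thus the time axis is the lattice in which points with equal values of $z\cdot\mathbf i$ have been merged. We write $Z^t(z)$ for $Z(z)$ with each $W_y$ replaced by $W_{t-y\cdot\mathbf i}$. The extent of the merging is measured by

$$\nu(\mathbf i)=\min\{|k|:\ k\in\mathbb Z^m\setminus\{0\},\ k\cdot\mathbf i=0\}.$$

For example, $\nu(1,M,\dots,M^{m-1})\ge M$. For fixed $\nu_0$, the lag vectors with $\nu(\mathbf i)\le\nu_0$ lie on finitely many hyperplanes, so most vectors of long lags have $\nu(\mathbf i)>\nu_0$.

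Call a nonzero polynomial with nonnegative coefficients *admissible* for a partition of its variables into groups if each monomial contains at most one variable from each group, to the first power.

**Lemma 1** (fractional moments). *Let $H$ be a polynomial in independent copies of $W$, admissible for a partition into $N$ groups. There is a constant $C_0$, depending only on the law of $W$, such that*

$$\mathsf EH^s\le\exp(s\,\mathsf E\log H+C_0s^2N),\qquad 0<s\le1/8.\tag{5}$$

*Consequently, for these $s$,*

$$\Sigma_N(s)\le(N+1)^m\exp\{N(s\lambda+C_0s^2)\}.\tag{6}$$

*Moreover,*

$$\lambda=\lim_{N\to\infty}\frac{\mathsf E\log Z_N}{N}=\inf_{N\ge1,\ 0<s\le1}\frac{\log\Sigma_N(s)}{sN}.\tag{7}$$

This is a version of known results of Comets and Vargas [10] and of Liu and Watbled [11]. By (4) and (7), each of the inequalities $\lambda>0$ and $\lambda<0$ can be certified by a finite-dimensional integral. For $\kappa=0$, condition (3) is the first such certificate, $\Sigma_1(s)<1$.

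**Lemma 2** (merging of variables). *Let $H$ be an admissible polynomial in i.i.d. positive variables with finite mean and integrable logarithm. Let $H'$ be obtained by making all the variables in each group equal to one of them. Then $\mathsf E\log H'\le\mathsf E\log H$, and $\mathsf E(H')^s\le\mathsf EH^s$ for $0<s\le1$.*

This is a standard concave order comparison. It applies to the merging described above, because a path never visits the same time twice.

**Lemma 3** (domination). *Let $(\Psi,\Phi)\in\mathcal M$, $\varepsilon>0$, and $\overline W=((1+\varepsilon)|\xi+\kappa|+\varepsilon)^2$. For all sufficiently large $c_0$ and all $x$, the variable $(\Psi(x)+\Phi(x)\xi)^2$ is stochastically dominated by $\overline W(c_0+q(x))$.*

**Theorem 1** (stationarity for all lags).

(1) *If $\lambda\le0$, then for every pair in $\mathcal M$ and every lag vector, (1) has a unique stationary law. The process converges to it in total variation from every initial state, and the stationary process is strongly mixing at an exponential rate.*

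(2) *If $\lambda>0$, there is $\nu_0$ with the following property. For every extremal pair, every lag vector with $\nu(\mathbf i)>\nu_0$, and every initial state, $|X_t|\to\infty$ almost surely. In particular, there is no stationary solution.*

The boundary $\lambda=0$ belongs to the stationary side because merging loses a positive amount of growth per unit time. The strict monotonicity of percolation thresholds under covering maps [12] is an analogous phenomenon. The proofs of all statements are in the Appendix.

## 3. MSE OF THE SEMI-RECURSIVE ESTIMATES, UNIFORMLY IN THE LAGS

Fix $x\in\mathbb R^m$ and the cube $Q=x+[-1,1]^m$. Fix $\beta>0$, and let $\ell$ be the largest integer smaller than $\beta$. A function is $\beta$-Hölder if its derivatives of order $\ell$ are Hölder continuous with exponent $\beta-\ell$.

We use the local polynomial form of the estimates of [1]; compare [3, 13]. Let $\mathbf K\ge0$ be a bounded kernel that vanishes outside $[-1,1]^m$ and is bounded away from zero on $[-1/2,1/2]^m$. Let $\varphi(u)$ be the vector of monomials of degree at most $\ell$. Put

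$$h_t=t^{-1/(2\beta+m)},\qquad w_t=h_t^{-m}\mathbf K\Big(\frac{U_t-x}{h_t}\Big).$$

Starting from zero, compute

$$A_n=A_{n-1}+w_n\varphi(U_n-x)\varphi(U_n-x)^{\mathrm T},\qquad a_{rn}=a_{r,n-1}+w_nX_n^r\varphi(U_n-x),\quad r=1,2.\tag{8}$$

Form the vectors $A_n^{-1}a_{rn}$, taken to be zero if $A_n$ is singular. Truncate their entries to $[-\bar b,\bar b]$, where $\bar b$ is a known bound for $|\Psi(x)|$, for $\Psi^2(x)+\Phi^2(x)$ and, if $\beta>1$, for the $|T_j(x)|$.

Let $b_{rn}$ be the entry corresponding to the constant monomial. Set $\Psi_n=b_{1n}$ and $\Phi_n^2=b_{2n}-b_{1n}^2$. If $\beta>1$, let $T_{jn}$ be the entry corresponding to $u_j$ for $r=1$. For $\beta\le1$ these are the mean and volatility estimates of [1], apart from the truncation.

We write $\mathsf u^2$ for the MSE at $x$ under the stationary law, and $p_{\mathbf i}$ for the stationary density of $U_t$. Let $\mathcal N$ be the set of pairs $(\Psi+\psi,\Phi)$ in which $\psi$ vanishes outside $Q$ and has $\beta$-Hölder norm at most one.

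**Theorem 2** (lag-free MSE bounds). *Let $\lambda<0$ and $(\Psi,\Phi)\in\mathcal M$. There are constants $s,c,C>0$, independent of the lags and of $n$, such that the stationary process has the following properties.*

(1) *$\mathsf E|X_t|^{2s}\le C$, and $p_{\mathbf i}\ge c$ almost everywhere on $Q$.*

(2) *If $\Psi$ and $\Phi^2$ are $\beta$-Hölder on $Q$, then for all $n\ge1$,*

$$\mathsf u^2(\Psi_n)+\mathsf u^2(\Phi_n^2)\le Cn^{-\frac{2\beta}{2\beta+m}},\qquad \mathsf u^2(T_{jn})\le Cn^{-\frac{2(\beta-1)}{2\beta+m}}\quad\text{if }\beta>1.\tag{9}$$

*The same constants serve for all pairs in $\mathcal N$, provided that $\bar b$ does.*

The orders in (9) are the optimal ones for regression with independent observations [14]. The bounds hold even when $n$ is much smaller than $L$, and the proof uses no mixing rate.

To state the converse, define the local minimax risk

$$\mathcal R_n(\mathbf i)=\inf_{\widehat\Psi}\ \sup_{\mathcal N}\ \mathsf E\big(\widehat\Psi-\Psi(x)-\psi(x)\big)^2.$$

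The infimum is over all estimates, recursive or not, based on the stationary sample $X_{1-L},\dots,X_n$. Under the conditions of Theorem 2(2), $n^{2\beta/(2\beta+m)}\mathcal R_n(\mathbf i)$ is bounded in $n$ and $\mathbf i$.

**Theorem 3** (necessity of $\lambda<0$).

(1) *If $\lambda=0$, there is an infinitely differentiable extremal pair for which $\inf_{\mathbf i}\|p_{\mathbf i}\|_\infty=0$. If the noise is Gaussian, then for this pair and every $x$ and $\beta$,*

$$\sup_{\mathbf i}\ \liminf_{n\to\infty}\ n^{\frac{2\beta}{2\beta+m}}\mathcal R_n(\mathbf i)=\infty.\tag{10}$$

(2) *Let $\lambda>0$ and $\nu(\mathbf i)>\nu_0$. Two extremal pairs that agree outside a compact set, started from the same state, generate equivalent laws of the infinite trajectory. Hence no characteristic on which they differ can be estimated consistently under both.*

## 4. THE ROLE OF THE NUMBER OF LAGS. GAUSSIAN EXAMPLES

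For the model $\Phi^2=1+q$, $\Psi=\kappa\Phi$, the second moment condition is $\sigma<1$. We now compare it with $\lambda<0$.

Let $S$ and $S'$ be independent random walks from $0$ that take the step $e_j$ with probability $d_j/D$. Put

$$\Pi=\sum_{k\ge1}\mathsf P(S_k=S'_k).$$

The difference $S-S'$ is a centered walk of dimension $m-1$ with bounded steps. Therefore $\Pi$ is finite exactly when $m\ge4$.

**Theorem 4** (three lags and four lags).

(1) *If $m=2$ or $3$, then $\lambda<\log\sigma$. Thus, for any fixed noise law, $\kappa$ and proportions $d_j/D$, Theorem 2 applies for all $\sigma<\sigma^*$, where $\sigma^*>1$.*

(2) *If $m\ge4$ and $\Pi\operatorname{Var}W<(\mathsf EW)^2$, then $\lambda=\log\sigma$. If in addition $\sigma=1$, the model $\Phi^2=1+q$, $\Psi=\kappa\Phi$ is stationary for all lags, but $\|p_{\mathbf i}\|_\infty\to0$ as $\nu(\mathbf i)\to\infty$. For Gaussian noise this model satisfies (10).*

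The comparisons of $\lambda$ with $\log\sigma$ rest on known results on polymers [10, 15–17]. For $\kappa=0$ and any $m\ge4$, the condition in part (2) holds for noise laws sufficiently concentrated near $\pm1$.

For the following examples, take Gaussian noise, $\kappa=0$, and equal coefficients $d_j=D/m$.

*Three lags.* Here $\mathsf E\xi^2\log\xi^2\approx0.73<\log3$, so by convexity in $s$ condition (3) holds only for $D<1$. Theorems 1, 2 and 4 give stationarity and lag-free identification for all $D$ below a threshold that is strictly greater than one.

*Six lags.* Here $\operatorname{Var}W=2$, so Theorem 4(2) requires $\Pi<1/2$. We have

$$\mathsf P(S_k=S_k')\le M_k:=\max_z\mathsf P(S_k=z),$$

and $M_k$ is nonincreasing. For $k\le5$ we have $M_k=k!/6^k$, and these five terms sum to less than $0.284$. Stirling's bounds give $M_{6r}\le\sqrt6\,(2\pi r)^{-5/2}$. The remaining terms therefore sum to at most $6\sqrt6\,(2\pi)^{-5/2}\zeta(5/2)<0.2$. Thus $\Pi<1/2$ and $\lambda=\log D$.

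It follows that the integrated model $\Psi=0$, $\Phi^2=1+m^{-1}\sum x_j^2$ can be identified uniformly in the lags for $m=3$, but not for $m=6$.

The six-lag example also shows that the stationarity condition quoted in [1] needs correction. For a sublinear mean, and read as a condition on $\Phi^2$, it reduces to $\max_jd_j<1$. However, the model with $d_1=\dots=d_6=1/5$ explodes whenever $\nu(\mathbf i)$ is large.

## 5. CONCLUSION

For the class (2), stationarity for all lags is equivalent to $\lambda\le0$. The condition $\lambda<0$ gives semi-recursive identification with lag-free constants, and for Gaussian noise it is necessary for this. With at most three lags, the admissible region always extends beyond the second moment boundary. With more lags it can stop exactly at that boundary.

The criterion is exact for the class and for each of its extremal models as far as stationarity is concerned. For an individual model whose mean has a nonzero linear asymptote it is only sufficient, and other conditions, such as that of [6], may be better. We have bounded the order of the MSE uniformly in the lags, but have not found its principal part.

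## APPENDIX

The symbol $\triangledown$ closes a proof. The letters $c$ and $C$ denote positive constants that may change from line to line. We often use the inequality $(a+b)^s\le a^s+b^s$ for $0<s\le1$.

**Proof of Lemma 1.** Let $\mathcal G_k$ be generated by the first $k$ groups. Let $H_k$ be $H$ with the variables of group $k$ replaced by $1$.

The ratio $Y=H/H_k$ is a convex combination of $1$ and the variables of group $k$, and its coefficients are independent of that group. We have $e^{|\log y|/4}\le1+y+y^{-1/4}$, and the right-hand side is convex. Also $\mathsf EW^{-1/4}<\infty$, because $f$ is bounded. Hence $\mathsf E(e^{|\log Y|/4}\mid\mathcal G_{k-1})\le C$.

Since $H_k$ does not involve group $k$, the $k$th martingale difference of $\log H$ is

$$\Delta_k=\mathsf E(\log Y\mid\mathcal G_k)-\mathsf E(\log Y\mid\mathcal G_{k-1}).$$

Jensen's inequality gives $\mathsf E(e^{|\Delta_k|/4}\mid\mathcal G_{k-1})\le C$. From $e^y\le1+y+y^2e^{|y|}/2$ we obtain $\mathsf E(e^{s\Delta_k}\mid\mathcal G_{k-1})\le1+C_0s^2$ for $s\le1/8$. This proves (5).

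Applying (5) to $Z(z)$, with the levels $\{y:|y|=k\}$ as groups, gives (6).

Splitting paths at level $N$ gives

$$\Sigma_{N+N'}(s)\le\Sigma_N(s)\Sigma_{N'}(s).\tag{A.1}$$

Since $\mathsf E\log Z_k\le s^{-1}\log\Sigma_k(s)$, the upper limit of $k^{-1}\mathsf E\log Z_k$ is at most the infimum in (7). By (6), this infimum is at most $\lambda$.

Finally, $Z(kz)$ is at least a product of $k$ independent copies of $Z(z)$. Appending fewer than $|z|$ further steps shows that $\liminf N^{-1}\mathsf E\log Z_N\ge|z|^{-1}\mathsf E\log Z(z)$ for every $z\neq0$. This proves (7). $\triangledown$

**Proof of Lemma 2.** Merge one group at a time. Given the other variables, the polynomial has the form $B+\sum_yB_yW_y$ with nonnegative coefficients. Unless it is constant, this is a convex combination of the identically distributed variables $B+(\sum_{y'}B_{y'})W_y$. The claim follows from the concavity of $\log y$ and $y^s$. $\triangledown$

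**Proof of Lemma 3.** Put $A=c_0+q(x)$. For large $c_0$, condition (2) gives $\Phi\le(1+\varepsilon)\sqrt A$ and $|\Psi|\le\kappa\Phi+\varepsilon\sqrt A$ for all $x$. Hence, for some $r=r(x)\in[-\kappa,\kappa]$,

$$|\Psi+\Phi\xi|\le\sqrt A\,\big((1+\varepsilon)|\xi+r|+\varepsilon\big).$$

The variable $|\xi+r|$ is stochastically dominated by $|\xi+\kappa|$. This is trivial for $\kappa=0$, and follows from symmetry and unimodality for $\kappa>0$. $\triangledown$

We use Lemma 3 through the following coupling. Let $\eta_t$ be i.i.d. and uniform on $(0,1)$, and let $\overline W_t$ be the $\eta_t$-quantile of $\overline W$. Generate $|X_t|$ as the $\eta_t$-quantile of its conditional law given the past, and draw its sign using an additional independent variable. The resulting process has the law prescribed by (1), and

$$X_t^2\le\overline W_t\Big(c_0+\sum_jd_jX_{t-i_j}^2\Big).\tag{A.2}$$

A bar over a path sum means that it is formed with the weights $\overline W$.

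**Proof of Theorem 1(1).** In this proof the constants may depend on the lags. If the lags have greatest common divisor $g>1$, the residue classes modulo $g$ evolve independently as models with lags $\mathbf i/g$. We may therefore assume that the greatest common divisor is $1$.

Let $V_t=1$ for $t\le0$, and let $V_t=W_t\sum_jd_jV_{t-i_j}$ for $t\ge1$. Then $V_n$ is the total weight of the paths that descend from $n$ by steps $i_j$ and stop on reaching a nonpositive time.

*Step 1: a two-sheeted cover.* Let $\ell_0$ be the least common multiple of $i_1$ and $i_2$. The integers $\ell_0/i_1$ and $\ell_0/i_2$ are coprime, so $\ell_0/i_{j_0}$ is odd for some $j_0\in\{1,2\}$.

Define the parity of a path to be the parity of its number of steps of length $i_{j_0}$. The distance $\ell_0$ can be covered with either parity. Since the lags are coprime, there is $k_0$ such that every distance $k\ge k_0$ can be covered with either parity.

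Let $V_n''$ be the same path sum as $V_n$, except that each time $t$ carries two independent weights $W_{t,0}$ and $W_{t,1}$. A path uses the one indicated by its parity on arrival at $t$.

The sum $V_n''$ is obtained by merging variables in a lattice path sum that is at most $\sum_{|z|\le n}Z(z)$. By Lemma 2, (6) and $\lambda\le0$,

$$\mathsf E\log V_n''\le s^{-1}(m+1)\log(n+1)+C_0sn,\qquad 0<s\le1/8.$$

Therefore

$$\limsup_{n\to\infty} n^{-1}\mathsf E\log V_n''\le0.\tag{A.3}$$

*Step 2: the loss from merging.* Pass from $V_n''$ to $V_n$ by merging the two weights at one time after another. At time $t$, the polynomial changes from $B+B_0W_{t,0}+B_1W_{t,1}$ to $B+(B_0+B_1)W_{t,0}$, where $B,B_0,B_1$ are independent of the weights at $t$.

Put $b_g=B_g/(B+B_0+B_1)$ for $g=0,1$. The expected logarithm decreases by $\mathsf E\Delta(b_0,b_1)$, where, with $W'$ an independent copy of $W$,

$$\Delta(b_0,b_1)=\mathsf E\log\frac{1-b_0-b_1+b_0W+b_1W'}{1-b_0-b_1+(b_0+b_1)W}\ge0.$$

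On each compact set $\{b_0,b_1\ge c,\ b_0+b_1\le1\}$, the function $\Delta$ is positive by strict concavity and continuous by dominated convergence. It is therefore bounded away from zero there.

Let $k_1=k_0+L$ and $k_1<t\le n-k_1$. With probability at least $c$, all weights at the times $u$ with $0<|u-t|\le k_1$ lie in $[1,2]$. We show that $b_0,b_1\ge c$ on this event.

Cut each path at its first time $u\le t+k_1$ and at its last time $u'\ge t-k_1$. Then $u-t>k_0$ and $t-u'>k_0$. Fix the initial and final pieces, together with the parities at $u$ and $u'$, and set the weights at time $t$ equal to $1$. The total weight of the possible middle pieces is at most $C$. For each $g$, the choice of $k_0$ provides a middle piece that visits $t$ with parity $g$, and its weight is at least $c$. Summing over the initial and final pieces gives $B_g\ge c(B+B_0+B_1)$.

Thus $\mathsf E\log V_n\le\mathsf E\log V_n''-c(n-2k_1)$. By (A.3), $\mathsf E\log V_n\le-cn$ for all large $n$.

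*Step 3: drift and minorization.* Apply (5) to $V_n$, with single times as groups. For small $s$, it shows that $\mathsf EV_n^s\to0$. Fix $n\ge L$ with $\sum_{u=n-L+1}^n\mathsf EV_u^s<1$. By dominated convergence, for small $\varepsilon$ we also have

$$\rho:=\sum_{u=n-L+1}^n\mathsf E\overline V_u^{\,s}<1.$$

Iterating (A.2) bounds $X_u^2$ by $\overline V_u\max_{-L<t\le0}X_t^2$ plus a polynomial in $\overline W_1,\dots,\overline W_u$. Let $Y_t=(X_t,\dots,X_{t-L+1})$, let $P$ be the transition kernel of this Markov chain, and put $v(y)=\max_k|y_k|^{2s}$. We obtain

$$P^nv\le\rho v+C.$$

Since $f$ is continuous and positive and $n\ge L$, the density of $P^n(y,\cdot)$ is bounded below on $[0,1]^L$, uniformly for $y$ in any compact set.

Harris' theorem [18] states that such a drift inequality, together with minorization on the level sets of $v$, yields a unique invariant law $\pi$ for $P^n$, with $\pi(v)<\infty$ and

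$$\|P^{nk}(y,\cdot)-\pi\|_{\rm TV}\le C(1+v(y))\rho_0^k,\qquad \rho_0<1.\tag{A.4}$$

The constants depend only on the drift and minorization constants. The law $\pi P$ is also invariant for $P^n$, so $\pi P=\pi$. Integrating (A.4) with respect to $\pi$ gives exponential absolute regularity, and hence exponential strong mixing. $\triangledown$

**Proof of Theorem 1(2).** Choose $z^*$ with $\mathsf E\log Z(z^*)>0$, and put $\nu_0=|z^*|$. If $\nu(\mathbf i)>\nu_0$, the map $y\mapsto y\cdot\mathbf i$ is injective on the box $0\le y\le z^*$. Hence $Z^t(z^*)$ has the same law as $Z(z^*)$.

Let $F_r$ be the distribution function of $(\xi+r)^2$, and put

$$\underline F=\sup_{||r|-\kappa|\le\varepsilon}F_r.$$

This is a continuous distribution function, and $\underline F(y)\le2\|f\|_\infty\sqrt y$. As $\varepsilon\downarrow0$, it decreases to the strictly increasing function $F_\kappa$.

Put $r_t=\Psi(U_t)/\Phi(U_t)$. The variable $\eta_t=F_{r_t}((\xi_t+r_t)^2)$ is uniform and independent of the past. Therefore the variables $\underline W_t=(1-\varepsilon)\underline F^{-1}(\eta_t)$ are i.i.d., and they have integrable logarithms. By monotone convergence, we can fix $\varepsilon$ so that $\mathsf E\log\underline Z(z^*)>0$.

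Since the pair is extremal, there is $K$ such that

$$\min_jX_{t-i_j}^2\ge K\quad\Longrightarrow\quad X_t^2\ge\underline W_t\,q(U_t).\tag{A.5}$$

Define $\underline V_t$ like $V_t$, with the weights $\underline W_t$, and let $T=z^*\cdot\mathbf i$. For $t\ge T$,

$$\underline V_t\ge\underline Z^t(z^*)\,\underline V_{t-T}.$$

Along each residue class modulo $T$, the factors are i.i.d. with positive mean logarithm. Hence $\underline V_t\to\infty$ and $\inf_t\underline V_t>0$ almost surely.

Choose $K_1$ with $\mathsf P(K_1\inf_t\underline V_t\ge K)\ge1/2$. Suppose that all the initial values satisfy $X_t^2\ge K_1$. On the event just specified, (A.5) gives $X_t^2\ge K_1\underline V_t$ for all $t$ by induction, so $|X_t|\to\infty$.

Finally, $\inf\Phi>0$, the $r_t$ are bounded, and $f>0$. Hence $\mathsf P(X_t^2\ge K_1\mid\text{past})\ge c$. It follows that $\mathsf P(|X_t|\to\infty)\ge c^L/2$ from every state. By Lévy's zero–one law, this probability equals one. $\triangledown$

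**Proof of Theorem 2.** In this proof no constant depends on the lags or on $n$.

In Steps 1–4 we start the process from zero values at a remote time $-T$. By Theorem 1, the law of $(X_{1-L},\dots,X_n)$ converges in total variation to the stationary law as $T\to\infty$. Our bounds do not depend on $T$, so they pass to the stationary process.

*Step 1: a dominating process.* By (7), $\Sigma_N(s)<1$ for some $N$ and $s$. By dominated convergence, $\overline\Sigma_N(s)<1$ for small $\varepsilon$. Fix such an $\varepsilon$. Inequality (A.1) then gives $\overline\Sigma_k(s)\le C\rho^k$ with $\rho<1$.

Put $G_{t,k}=\sum_{|z|=k}\overline Z^t(z)$. Lemma 2 and iteration of (A.2) give

$$\mathsf EG_{t,k}^s\le C\rho^k,\qquad X_t^2\le\frac{c_0}{D}\sum_{k\ge1}G_{t,k}.\tag{A.6}$$

This proves the moment bound.

Choose $K_0$ with $Q\subset[-K_0,K_0]^m$, and take $c_0$ so large that also $\varepsilon^2c_0\ge K_0^2$. Choose $\theta<1$ with $\rho_1=\rho\theta^{-s}<1$. By Markov's inequality,

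$$\mathsf P(G_{t,k}>M\theta^k)\le CM^{-s}\rho_1^k.\tag{A.7}$$

Fix $M$ so that the event

$$E_t=\{G_{t,k}\le M\theta^k\text{ for all }k\ge1\}$$

has probability at least $1-1/(2m^2)$. On $E_t$ we have $X_t^2\le K:=c_0M/(D(1-\theta))$.

*Step 2: splitting that preserves the domination.* We modify the coupling in the manner of Nummelin [19]. There is $\gamma\in(0,1)$ such that, whenever $\max_ju_j^2\le K$, the law $P_u$ of $\Psi(u)+\Phi(u)\xi$ can be written as

$$P_u=\gamma\,\mathrm{Unif}[-K_0,K_0]+(1-\gamma)P'_u,$$

where $P'_u$ is a probability law.

Let $\zeta_t$ be i.i.d., uniform on $[-K_0,K_0]$, and independent of $(\eta_t)$ and of the sign variables. If $\max_jX_{t-i_j}^2>K$, generate $X_t$ as before. Otherwise, with $u=U_t$, proceed as follows.

- If $\eta_t\le\gamma$, set $X_t=\zeta_t$.
- If $\eta_t>\gamma$, draw $X_t$ from $P'_u$, taking $|X_t|$ to be the quantile of the modulus of order $(\eta_t-\gamma)/(1-\gamma)$.

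The process still has the law prescribed by (1). We check that (A.2) still holds. In the first case, $\zeta_t^2\le\varepsilon^2c_0\le\overline W_tc_0$. In the second case, put $b=\overline W_t(c_0+q(u))$. Lemma 3 gives $P_u\{y:y^2>b\}\le1-\eta_t$. Therefore

$$P'_u\{y:y^2\le b\}\ge1-\frac{1-\eta_t}{1-\gamma}=\frac{\eta_t-\gamma}{1-\gamma},$$

and so $X_t^2\le b$. Thus (A.6) remains valid, with the same variables $G_{t,k}$.

Let $I_t=\{t-i_1,\dots,t-i_m\}$. Let $J_t$ be the indicator of the intersection of the two events

$$\{\eta_u\le\gamma\text{ for all }u\in I_t\}\qquad\text{and}\qquad\bigcap_{u\in I_t}\ \bigcap_{v\in I_u}E_v.$$

Both events are decreasing in the independent variables $(\eta_t)$. By the Harris inequality [20], such events are positively correlated, so $\mathsf EJ_t\ge\gamma^m/2$.

The sequence $(J_t)$ is independent of $(\zeta_t)$, and

$$J_t=1\quad\Longrightarrow\quad U_t=\boldsymbol\zeta_t:=(\zeta_{t-i_1},\dots,\zeta_{t-i_m}).\tag{A.8}$$

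Hence $p_{\mathbf i}\ge\gamma^m(2K_0)^{-m}/2$ almost everywhere on $Q$. This completes part (1).

*Step 3: a variance bound.* Define $J_t^k$ like $J_t$, but impose the conditions in the events $E_v$ only up to depth $k$. Then

$$J_t=J_t^0-\sum_{k\ge1}\Delta_t^k,\qquad \Delta_t^k=J_t^{k-1}-J_t^k\in\{0,1\}.$$

By (A.7), $\mathsf E\Delta_t^k\le C\rho_1^k$.

The variable $\Delta_t^k$ depends only on the $\eta_{t-z\cdot\mathbf i}$ with $|z|\le k+1$. It is therefore independent of $\Delta_{t'}^k$ for all but at most $(2k+3)^m$ values of $t'$, whatever the lags. A sum of at most $n$ such variables with distinct $t$ has variance at most $Cn(2k+3)^m\rho_1^k$. The same argument applies to $J_t^0$. Summing the standard deviations over $k$ gives

$$\operatorname{Var}\sum_{n/2<t\le n}J_t\le Cn.\tag{A.9}$$

*Step 4: the design matrix.* Put $h=h_n$, so that $(nh^m)^{-1}=h^{2\beta}$. Define

$$\varphi_t=\varphi\Big(\frac{U_t-x}{h}\Big),\qquad \Gamma=\frac1n\sum_{t\le n}w_t\varphi_t\varphi_t^{\mathrm T}.$$

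Let $g(u)$ be the matrix $\varphi\varphi^{\mathrm T}$ evaluated at $(u-x)/h$ if $\|u-x\|_\infty\le h/2$, and zero otherwise. For $n/2<t\le n$ we have $h\le h_t\le2h$. By (A.8), in the order of symmetric matrices,

$$\Gamma\ge\Gamma':=\frac{c}{nh^m}\sum_{n/2<t\le n}J_t\,g(\boldsymbol\zeta_t).$$

Here $\mathsf Eg(\boldsymbol\zeta_t)=h^mg_0$ for a fixed positive definite matrix $g_0$. Hence $\mathsf E\Gamma'\ge2c_1I$ for some $c_1>0$.

Each $\boldsymbol\zeta_t$ shares coordinates with at most $m^2$ of the vectors $\boldsymbol\zeta_{t'}$. Conditionally on $(J_t)$, every entry of $\sum J_tg(\boldsymbol\zeta_t)$ therefore has variance at most $Cnh^m$. By (A.9), its conditional mean has variance at most $Cnh^{2m}$. Chebyshev's inequality yields

$$\mathsf P(\Gamma\ge c_1I)\ge1-Ch^{2\beta}.\tag{A.10}$$

*Step 5: the error.* We now work with the stationary process and its original noise. The conditional density of each $X_u$ given its past is at most $\|f\|_\infty/\inf\Phi$. Successive conditioning gives $p_{\mathbf i}\le C$. Hence $\mathsf Ew_t\le C$ and $\mathsf Ew_t^2\le Ch_t^{-m}$.

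For $r=1,2$, the function $\mathsf E(X_t^r\mid U_t=\cdot)$ is $\beta$-Hölder on $Q$. On $\{w_t>0\}$, Taylor's formula gives

$$X_t^r=\varphi_t^{\mathrm T}\vartheta+\delta_t+e_t,\qquad |\delta_t|\le Ch_t^\beta.$$

Here $\vartheta$ is the vector of Taylor coefficients, each multiplied by $h$ to the power of its degree. The $e_t$ have conditional mean zero and bounded conditional variance given the past, since $\mathsf E\xi^4<\infty$.

Let $\widehat\vartheta$ be the untruncated estimate with the same scaling. Then

$$\widehat\vartheta-\vartheta=\Gamma^{-1}n^{-1}\sum_tw_t\varphi_t(\delta_t+e_t).$$

A weighted least squares projection does not increase the weighted norm. Thus, on $\{\Gamma\ge c_1I\}$,

$$\|\widehat\vartheta-\vartheta\|^2\le\frac{2}{c_1n}\sum_tw_t\delta_t^2+\frac2{c_1^2}\Big\|\frac1n\sum_tw_t\varphi_te_t\Big\|^2.$$

The first term has expectation at most $Cn^{-1}\sum_th_t^{2\beta}\le Ch^{2\beta}$. By orthogonality of martingale differences, the second has expectation at most

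$$\frac C{n^2}\sum_{t\le n}h_t^{-m}\Big(\frac{h_t}h\Big)^{2\ell}\le\frac C{n^2h^m}\sum_{t\le n}\Big(\frac nt\Big)^{\frac{2\ell}{2\beta+m}}\le Ch^{2\beta}.$$

Truncation does not increase the errors of the entries that we use. By (A.10), it also limits the contribution of the complementary event to $Ch^{2\beta}$.

The constant entries therefore have MSE at most $Ch^{2\beta}$. The linear entries for $r=1$, after division by $h$, have MSE at most $Ch^{2\beta-2}$. Since $(b_1,b_2)\mapsto b_2-b_1^2$ is Lipschitz on $[-\bar b,\bar b]^2$, we obtain (9).

The pair entered the constants only through $c_0$, $\inf\Phi$, bounds on compacts, and Hölder norms. These can be chosen in common for all of $\mathcal N$. $\triangledown$

**Proof of Theorem 3(1).** *Construction of the pair.* The coefficients $(1+1/k)d_j$ have positive free energy. By Theorem 1(2), there is a lag vector $\mathbf i^k$ for which the solution of

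$$V_t=W_t\Big(1+(1+1/k)\sum_jd_jV_{t-i^k_j}\Big),\qquad W_t=(\xi_t+\kappa)^2,$$

with zero initial values, tends to infinity almost surely. Choose $n_k$ with $\mathsf P(V_{n_k}\ge k)\ge1-1/k$. Then choose $K_k\uparrow\infty$ so that, with probability at least $1-1/k$,

$$\sum_jd_jV_{t-i^k_j}\le K_k\quad\text{for all }t\le n_k.\tag{A.11}$$

Take a smooth nonincreasing function $\epsilon(v)$ that tends to zero and satisfies $\epsilon\ge1/k$ on $[0,K_k]$ for every $k$. Put

$$g(v)=1+v+\int_0^v\epsilon(u)\,du,\qquad\Phi^2=g(q),\qquad\Psi=\kappa\Phi.$$

This pair is smooth and extremal, and $X_t^2=W_tg(q(U_t))$.

The function $g$ is increasing, and $g(v)\ge1+(1+1/k)v$ on $[0,K_k]$. For the lags $\mathbf i^k$ and any initial values, induction gives $X_t^2\ge V_t$ for $t\le n_k$ on the event (A.11). Thus the stationary process satisfies $\mathsf P(X_0^2\ge k)\ge1-2/k$.

Successive conditioning on the coordinates of $U_t$, from the latest to the earliest, gives

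$$\|p_{\mathbf i}\|_\infty\le\|f\|_\infty^m\,\mathsf E\frac1{\Phi(U_0)}\le\|f\|_\infty^m\,\mathsf E(1+d_1X_0^2)^{-1/2}.\tag{A.12}$$

The right-hand side tends to zero along $\mathbf i^k$.

*The minimax bound.* Let the noise be Gaussian, and fix lags with $\|p_{\mathbf i}\|_\infty\le\delta$. Put

$$h=(n\delta)^{-1/(2\beta+m)},\qquad\psi_n(u)=c\,h^\beta\chi\Big(\frac{u-x}h\Big).$$

Here $\chi$ is a smooth function supported in $[-1,1]^m$, with $0\le\chi\le1=\chi(0)$. For small $c$, independent of $\delta$, and large $n$, the perturbed pair belongs to $\mathcal N$.

Start both models from the unperturbed stationary law $\pi$. The Kullback–Leibler divergence of the perturbed sample law from the unperturbed one, with the expectation taken under the latter, is

$$\frac n2\,\mathsf E\frac{\psi_n^2(U_0)}{\Phi^2(U_0)}\le 2^{m-1}c^2\,n\delta h^{2\beta+m}\le\frac18$$

for small $c$. By Pinsker's inequality, the two laws are at total variation distance at most $1/4$.

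It remains to replace the initial law of the perturbed model by its own stationary law $\pi_n$. Let $P_n$ be the perturbed transition kernel. The constants in (A.4) can be chosen in common for $\mathcal N$. Hence, for every $k$,

$$\|\pi-\pi_n\|_{\rm TV}\le\|\pi P^k-\pi P_n^k\|_{\rm TV}+\|\pi P_n^k-\pi_n\|_{\rm TV}\le Ckh^\beta+Ce^{-ck}.$$

These constants may depend on the lags, which are fixed. Letting $n\to\infty$ and then $k\to\infty$ gives $\|\pi-\pi_n\|_{\rm TV}\to0$.

The two stationary sample laws are thus at distance at most $1/2$ for large $n$. The two-point bound gives

$$\mathcal R_n(\mathbf i)\ge\psi_n^2(x)/16=c'(n\delta)^{-2\beta/(2\beta+m)},$$

where $c'$ does not depend on $\delta$. Since $\delta$ can be arbitrarily small, (10) follows. $\triangledown$

**Proof of Theorem 3(2).** The likelihood ratio of $X_1,\dots,X_n$ under the two models is a product of positive finite factors. The $t$th factor equals $1$ when $U_t$ lies outside the compact set. By Theorem 1(2), under either model this happens for all large $t$ almost surely.

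The likelihood ratio therefore has a positive finite limit under both laws, so the laws are equivalent. A sequence of estimates that converges in probability under one of them converges to the same limit under the other. $\triangledown$

**Proof of Theorem 4(1).** We use the following result of Junk and Lacoin [16, Corollary 2.10 and formula (5)], which extends [10, 15]. Let a random walk $S$ on an integer lattice have bounded i.i.d. steps, and let the difference of two independent copies of it be recurrent. Let $\omega_{k,y}$ be i.i.d. nonconstant positive weights with mean one and bounded logarithm. Then

$$\lim_{N\to\infty}\frac1N\,\mathsf E\log\mathsf E_S\prod_{k=1}^N\omega_{k,S_k}<0,$$

where $\mathsf E_S$ is the expectation over the walk.

Let $W'$ be the conditional expectation of $W$ given the indicator of $\{W>\mathsf EW\}$. It takes two distinct positive values. Let $Z'_N$ be formed with these weights. Since $Z_N$ is multilinear, Jensen's inequality gives $\mathsf E\log Z_N\le\mathsf E\log Z_N'$. Moreover,

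$$\sigma^{-N}Z_N'=\mathsf E_S\prod_{k=0}^{N-1}\frac{W'_{S_k}}{\mathsf EW}.$$

Project $S$ onto its first $m-1$ coordinates. For $m\le3$ the difference walk is recurrent, so the quoted result and (7) give $\lambda<\log\sigma$. With the proportions $d_j/D$ fixed, $\lambda-\log\sigma$ does not depend on $D$. We may therefore take $\sigma^*=\sigma e^{-\lambda}>1$. $\triangledown$

**Proof of Theorem 4(2).** We follow the second moment argument of Bolthausen [17]. The sequence $\sigma^{-N}Z_N$ is a martingale with mean one. With $\mu=\mathsf EW^2/(\mathsf EW)^2$,

$$\mathsf E(\sigma^{-N}Z_N)^2=\mathsf E\,\mu^{\#\{0\le k<N:\ S_k=S_k'\}}.$$

The total number of meetings is geometric, with return probability $\Pi/(1+\Pi)$. The right-hand side is therefore bounded when $(\mu-1)\Pi<1$, which is our assumption.

The martingale thus converges to a limit with mean one. The weights are positive, so positivity of the limit is a tail event. Hence the limit is positive almost surely.

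By Fatou's lemma, $\Sigma_N(s)\ge\mathsf EZ_N^s\ge c\,\sigma^{sN}$ for large $N$. Comparing with (6) and letting $s\downarrow0$ gives $\lambda\ge\log\sigma$. Hence $\lambda=\log\sigma$.

Now let $\sigma=1$, $\Phi^2=1+q$ and $\Psi=\kappa\Phi$. The model is stationary for all lags by Theorem 1(1). Iterating $X_t^2=W_t(1+q(U_t))$ gives

$$X_0^2\ge\frac1D\sum_{k=1}^N\sum_{|z|=k}Z^0(z).$$

If $\nu(\mathbf i)>2N$, the right-hand side has the law of $D^{-1}\sum_{k=1}^NZ_k$. This sum tends to infinity almost surely as $N\to\infty$, because $Z_k$ has a positive limit.

Thus $|X_0|\to\infty$ in probability as $\nu(\mathbf i)\to\infty$. Inequality (A.12) holds for this model too, and gives $\|p_{\mathbf i}\|_\infty\to0$. For Gaussian noise, the minimax argument in the proof of Theorem 3(1) then gives (10). $\triangledown$
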